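# Regret $d^{4/3}\sqrt T$ for Low-Rank Bilinear Bandits on Arbitrary Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bilinear bandit, the mean reward of a left arm $x\in\mathbb R^{d_1}$ and a right arm $z\in\mathbb R^{d_2}$ is $x^\top\Theta^*z$, where $\Theta^*$ is unknown and has rank at most $r$. For arbitrary action spaces, Jang et al. (2021) proved the regret bound $\tilde O(\sqrt{d_1d_2(d_1+d_2)T})$, which is $\tilde O(d^{3/2}\sqrt T)$ when $d_1=d_2=d$. Published bounds with a smaller power of $d$ need special action spaces or conditioning assumptions. We prove the bound $\tilde O(\mathrm{poly}(r)\,d^{4/3}\sqrt T)$ for every fixed pair of action spaces and every horizon, with no dependence on the singular values of $\Theta^*$. For rectangular matrices of bounded rank, the improvement is a factor of at least $\min(d_1,d_2)^{1/6}$, up to logarithms. The main step is an adaptive method that estimates a low-rank bilinear form uniformly on a union of product sets while sampling only inside that union.

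## 1. Introduction

A laboratory that screens compounds against proteins chooses two objects for each experiment and sees one noisy measurement of their interaction. Each object has many features, but the interaction is often driven by a few hidden factors. The available compounds and proteins are fixed in advance, and their feature vectors need not have any convenient geometry. One would like to know whether the small number of factors reduces the cost of learning in this situation.

The bilinear bandit of Jun et al. (2019) models this question. In round $t$ the learner selects $x_t\in\mathcal X$ and $z_t\in\mathcal Z$ and observes
$$y_t=x_t^\top\Theta^*z_t+\eta_t .$$
Take $d_1=d_2=d$ for the moment. The problem is linear in dimension $d^2$, and a net of the action pairs has log-cardinality $\tilde O(d)$. Jang et al. (2021) combined these facts to obtain regret $\tilde O(\sqrt{d^2\cdot d\cdot T})$. Using a net of the rank-$r$ matrices gives the same power of $d$ (Lu et al., 2021). On Euclidean balls one can do better, because a weak estimate of a singular vector is itself an arm, and playing it strengthens later measurements (Lattimore & Hao, 2021; Huang et al., 2021). A general action space need not contain such an arm.

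*Table 1. Regret bounds for $d_1=d_2=d$, with logarithms omitted.*

| Result | Regret | Restrictions |
|---|---|---|
| Abbasi-Yadkori et al. (2011) | $d^2\sqrt T$ | none |
| Jun et al. (2019) | $d^{3/2}\sqrt{rT}$ | well-conditioned arms and parameter |
| Lu et al. (2021) | $d^{3/2}\sqrt{rT}$ | none |
| Jang et al. (2021) | $d^{3/2}\sqrt T$ | none |
| Lattimore & Hao (2021); Huang et al. (2021) | $d\sqrt T$ | unit ball; rank one or a constant eigengap |
| **Theorem 4.7** | $\mathrm{poly}(r)\,d^{4/3}\sqrt T$ | none beyond fixed action spaces |

This paper makes two contributions.

- We give an algorithm whose regret, up to a polynomial in $r$ and logarithms, is
$$\sqrt{\Big(d_1d_2\,d^{2/3}+\sqrt{d_1d_2\,d^3}\Big)T},\qquad d=\max(d_1,d_2).$$
Hence the rate $d^{3/2}\sqrt T$ is not optimal at any fixed rank, even for the worst action spaces.
- We show that a rank-$r$ form on $\mathbb R^d\times\mathbb R^d$ can be estimated to uniform accuracy $\epsilon$ on any union of $N$ product sets from $\tilde O(\mathrm{poly}(r,\log N)\,d^{8/3}/\epsilon^2)$ samples in that union.

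Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the algorithm and its analysis. Section 5 discusses the remaining gap, and Section 6 concludes. The appendix proves the estimation results.

## 2. Related works

The closest work is Jang et al. (2021), whose Theorem 4.6 we improve for matrices of low rank. We keep their idea of paying for the entropy of the action space, but apply it only to a coarse approximation of that space.

Another line of work first estimates singular subspaces and then runs an almost low-dimensional linear bandit (Jun et al., 2019; Lu et al., 2021; Kang et al., 2022; Jang et al., 2024). The resulting $\sqrt T$ bounds depend on the least nonzero singular value and on the quality of an exploration distribution. Jedra et al. (2024) obtain sharper results for canonical basis vectors. The use of weak estimates to amplify the signal comes from Lattimore & Hao (2021) and Huang et al. (2021). Maiti et al. (2026) study when adaptive sampling beats fixed designs in linear best-arm identification.

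Our proof adapts several known techniques.

- Lemma 4.2 rests on Pisier's $K$-convexity estimate and Sudakov's inequality (Pisier, 1989). Its trade between entropy and covariance is in the spirit of Eldan (2020).
- Lemma 4.3 uses the basic inequality of atomic norm denoising (Bhaskar et al., 2013) and Levin's multiscale search (see Goldreich, 2017).
- Our deflation step is a form of cross approximation (Goreinov et al., 1997) with barycentric spanners (Awerbuch & Kleinberg, 2008).
- Lemma 4.4 adapts the outlier removal of Dunagan & Vempala (2004).
- Lemma 4.5 uses multilevel Monte Carlo (Heinrich, 2001; Giles, 2008).
- Lemmas 4.5 and 4.6 use the fact that testing a squared norm is cheaper than estimating the vector (Ingster & Suslina, 2003).
- Lemma A.1 is the elliptical potential argument with the anisotropic regularizer of Valko et al. (2014) and Jun et al. (2019).

## 3. Problem definition

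The action spaces $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Z\subset\mathbb R^{d_2}$ are known, fixed, nonempty subsets of the unit balls. The parameter satisfies $\|\Theta^*\|_{\rm op}\le1$ and $\operatorname{rank}\Theta^*\le r$, where $r\ge1$ is known. The noise $\eta_t$ is conditionally $\sigma$-sub-Gaussian. The regret is
$$R_T=\sum_{t=1}^T\Big(\sup_{x\in\mathcal X,z\in\mathcal Z}x^\top\Theta^*z-x_t^\top\Theta^*z_t\Big).$$

**Notations.** Put $d=\max(d_1,d_2)$, $D=d_1d_2$, and
$$n_*=Dd^{2/3}+\sqrt{Dd^3},\qquad \rho_*=Dd^2/n_* .$$
These definitions give
$$d/2\le\rho_*\le d^{4/3},\qquad d\rho_*\le n_*,\qquad D\sqrt{\rho_*}\le n_* .\tag{1}$$

We identify $d_1\times d_2$ matrices with vectors in $\mathbb R^D$, and $\|\cdot\|$ is the Euclidean norm. We write $P_E$ for the orthogonal projection onto $E$, $A^+$ for the pseudoinverse, and $\operatorname{absconv}\mathcal A$ for the convex hull of $\mathcal A\cup-\mathcal A$. The gauge of a symmetric convex set $K$ is $\|\cdot\|_K$. The letter $g$ denotes a standard Gaussian vector, and $c,C$ denote positive absolute constants whose values may change.

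## 4. Main algorithm

A *cell* is a product $\mathcal X_j\times\mathcal Z_j$ of finite sets of arms. The algorithm maintains a collection of cells in which every pair is nearly optimal.

> **Algorithm 1: Cell elimination**
>
> Start with one cell, the product of $1/T$-nets of $\mathcal X$ and $\mathcal Z$. Convert rewards to signs as in Section 4.4. Stop whenever $T$ rounds have been played.
>
> For $h=1,\dots,h_*=\lceil\log_2T\rceil$, with $\epsilon_h=2^{-h}$:
> 1. Obtain $\hat\Theta$ from Theorem 4.1 on the current cells, with accuracy $\epsilon_h$ and failure probability $\delta/(2h_*)$.
> 2. Split each $\mathcal X_j$ into at most $(5/\epsilon_h)^r$ parts on which $\hat\Theta^\top x$ has diameter at most $\epsilon_h$. Split $\mathcal Z_j$ likewise using $\hat\Theta z$. Replace the cell by all products of its parts.
> 3. Keep the cells that contain a pair whose estimated value is within $2\epsilon_h$ of the largest estimated value in any cell.
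>
> Play any surviving pair in the remaining rounds.

### 4.1. Reason for working with cells

To exploit low rank, we want to hold one arm fixed and vary the other. The set of nearly optimal pairs is generally not a product, so this is not always affordable. Algorithm 1 represents that set by $N$ products with $\log N=O(r\log^2T)$. We therefore need an estimator whose cost depends on $N$ only through $\log N$.

Consider the following query model. There are $N$ cells in the product of the unit balls. An unknown matrix $\Theta$ belongs to a known finite set $\mathcal N$ of matrices of rank at most $r$ and operator norm at most one. Querying a pair in a cell returns a sign with conditional mean $x^\top\Theta z$. For $\epsilon,\delta\in(0,1/2]$, let
$$L=r+\log\frac{dN}{\epsilon\delta}+\frac{\log|\mathcal N|}{d}.$$

**Theorem 4.1.** *There is a procedure that makes at most $CL^Cn_*/\epsilon^2$ queries and returns $\hat\Theta\in\mathcal N$ such that, with probability at least $1-\delta$, every pair in every cell satisfies $|x^\top(\hat\Theta-\Theta)z|\le\epsilon$.*

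The next two subsections state the ingredients, and Appendix G combines them. We use the following conventions there and in the appendix.

We write $A\lesssim B$ for $A\le CL^CB$. Let $\ell=\lceil C_0L\rceil$ for a large absolute constant $C_0$. "With high probability" (w.h.p.) means with failure probability at most $e^{-c\ell}$. The procedure invokes $\mathrm{poly}(\ell)e^{O(L)}$ such statements, so we can choose $C_0$ to make their total failure probability at most $(\delta\epsilon/d)^2$.

Let $K_j=\operatorname{absconv}\mathcal X_j$ and $K_j'=\operatorname{absconv}\mathcal Z_j$. Let $\mathcal K$ be the absolute convex hull of the matrices $xz^\top$ over all cells. Any $a\in\mathcal K$ can be queried at unit cost: write $a$ as an average of signed pairs, draw one of them, and multiply its response by its sign. In particular, we can query every pair in $K_j\times K'_j$.

For a known $\Theta'\in\mathcal N$, put $F=\Theta-\Theta'$. Subtracting $\langle a,\Theta'\rangle$ gives responses in $[-2,2]$ with mean $\langle a,F\rangle$. Such an $F$ has rank at most $2r$ and operator norm at most $2$. Finally, set $\omega_0=\epsilon/\sqrt D$.

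### 4.2. Splitting the action space

We split each pair into a part of low entropy and two remainders on which weak signals can be amplified.

For a distribution $\mu$ on $K_j\times K'_j$, let $\Sigma_\mu$ be the $D\times D$ second-moment matrix of $xz^\top$, and put $\|F\|_\mu=\|\Sigma_\mu^{1/2}F\|$. Call $\mu$ *steerable* if it has at most $2d^4+1$ atoms and $R=\mathbb E_\mu xx^\top$ satisfies
$$x^\top R^+x\le2d\ \text{ on the support},\qquad \mathbb E\|R^{1/2}g\|_{K_j}\le Cd^{1/6}\log^2(2d),\tag{2}$$
or if the same holds with the two sides exchanged.

**Lemma 4.2.** *Let $(x,z)$ be a random pair in cell $j$. There are maps $q:\mathcal X_j\to K_j$ and $q':\mathcal Z_j\to K'_j$, each with at most $\exp(2d^{2/3}\log(d+1))$ values, with the following property. In the decomposition*
$$xz^\top=q(x)q'(z)^\top+3b_1+3b_2,\quad b_1=\tfrac13(x-q(x))z^\top,\quad b_2=\tfrac13q(x)(z-q'(z))^\top,\tag{3}$$
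*each of $b_1,b_2\in\mathcal K$ has second-moment matrix $\Sigma_\mu$ for some steerable $\mu$.*

A union bound handles the first term of (3) with $\lesssim Dd^{2/3}/\epsilon^2$ queries. For the other two terms, we locate a small subspace that nearly contains $F$.

**Lemma 4.3.** *Let $\mu$ be steerable and $\omega\in[\omega_0,2]$. With $\lesssim d^{2/3}/\omega^2$ queries in expectation, one can find a subspace $S\subset\mathbb R^D$ such that*
$$\dim S\lesssim d,\qquad \mathbb E\min_{F'\in S}\|F-F'\|_\mu^2\lesssim\omega^2,\qquad \mathbb P(S\ne\{0\})\lesssim\frac{\|F\|_\mu^2}{\omega^2}+\omega_0^2 .$$

Least squares would use about $d/\omega^2$ queries for this accuracy, so Lemma 4.3 is the source of the saving. The proofs are in Appendices B and C.

### 4.3. Extension to many cells

We cannot afford to apply Lemma 4.3 in every cell. We apply it in randomly chosen cells and transfer the results linearly.

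Let $\mu_i$ be at most $2N$ steerable distributions, let $\pi$ be a positive probability vector on their indices, and put $A_i=\Sigma_{\mu_i}^{1/2}$.

**Lemma 4.4.** *There are $D\times D$ matrices $B_j$ and $H_{ji}$, computable without queries, such that:*

*(a) $\sum_i\pi_iH_{ji}H_{ji}^\top\preceq I$ for every $j$, and $\sum_j\pi_jH_{ji}^\top H_{ji}\preceq I$ for every $i$.*

*(b) If $\|F\|_{\rm op}\le2$, then $\|B_jF\|\le2$ and $\|B_jF-\sum_i\pi_iH_{ji}A_iF\|\lesssim\omega_0$.*

*(c) Let $i\sim\pi$ and let $b$ satisfy $\mathbb E[bb^\top\mid i]=\Sigma_{\mu_i}$. With probability at least $9/10$, $b=B_i^\top v$ for some $v$ with $\|v\|\le\Lambda_0\sqrt D$. Here $\Lambda_0\lesssim1$ depends only on $L$.*

By (c), an error of size $\omega_0$ in $B_jF$ changes the value of a typical remainder by $\lesssim\epsilon$. The next lemma finds a subspace that close to $B_jF$ for most indices, and it recognizes the indices for which it has succeeded.

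**Lemma 4.5.** *With $\lesssim n_*/\epsilon^2$ queries in expectation, one can find $\Theta'\in\mathcal N$, subspaces $\mathcal T_j$, and a set of accepted indices with the following properties. The expected $\pi$-mass of the rejected indices is at most $1/(8\ell)$. Every accepted $j$ has $\dim\mathcal T_j\lesssim\rho_*$. W.h.p., every accepted $j$ also satisfies*
$$\operatorname{dist}\big(B_j(\Theta-\Theta'),\mathcal T_j\big)\lesssim\omega_0 .$$

The last ingredient turns such subspaces into uniform estimates.

**Lemma 4.6.** *Suppose we know a matrix $\Theta'$ and a collection of $\lesssim N$ sets $\mathcal G_j\subset\mathcal K$. For each $j$, suppose we know a map $c_j$ from $\mathcal G_j$ to the unit ball of a Euclidean space, and a subspace $\mathcal T_j$ of that space with $\dim\mathcal T_j\lesssim\rho_*$. Assume there are unknown vectors $\phi_j$ with*
$$\langle b,\Theta-\Theta'\rangle=\langle c_j(b),\phi_j\rangle\ \ (b\in\mathcal G_j),\qquad \|\phi_j\|\lesssim d,\qquad\operatorname{dist}(\phi_j,\mathcal T_j)\lesssim\epsilon .$$
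*Then $\lesssim n_*/\epsilon^2$ queries suffice to estimate $\langle b,\Theta\rangle$ with error $\lesssim\epsilon$, simultaneously for all $b\in\bigcup_j\mathcal G_j$, w.h.p.*

Appendices D, E and F prove these three lemmas. In Appendix G, a minimax argument removes the distribution required by Lemma 4.2. This lets us find an almost largest entry in every cell. Repeatedly eliminating the row of that entry then gives Theorem 4.1.

### 4.4. Regret analysis

**Theorem 4.7.** *For all action spaces and parameters in Section 3, all $T\ge2$ and all $\delta\in(0,1/2]$, Algorithm 1 satisfies*
$$R_T\le C(1+\sigma)\Big(r\log\frac{dT}{\delta}\Big)^{C}\sqrt{\Big(d_1d_2\,d^{2/3}+\sqrt{d_1d_2\,d^3}\Big)T}$$
*with probability at least $1-\delta$. In particular, $R_T=\tilde O(\mathrm{poly}(r)\,d^{4/3}\sqrt T)$.*

*Proof.* We first reduce to the query model. Let $\zeta=\delta/(4T)$ and $B_0=1+\sigma\sqrt{2\log(2/\zeta)}$. Let $\mathcal N$ be a $\zeta$-net, in operator norm, of the matrices of rank at most $r$ and operator norm at most one. It can be chosen with $\log|\mathcal N|\le Crd\log(d/\zeta)$ (Candès & Plan, 2011). Let $\Theta\in\mathcal N$ be within $\zeta$ of $\Theta^*/B_0$.

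The algorithm clips $y_t/B_0$ to $[-1,1]$ and draws a sign with that mean. By the sub-Gaussian tail bound, clipping changes the conditional mean by at most $\zeta$. The sign therefore has conditional mean within $2\zeta$ of $x_t^\top\Theta z_t$. Hence the history of actions and signs is within total variation distance $T\zeta=\delta/4$ of the history in the query model. If $R'_T$ is the regret for $\Theta$ on the two nets, then
$$R_T\le B_0(R_T'+2T\zeta)+2 .$$

Now work in the query model. With probability at least $1-\delta/2$, every call to Theorem 4.1 succeeds. On this event, an optimal pair has estimated value within $2\epsilon_h$ of the largest one, so it always survives step 3.

The partitions in step 2 exist because $\hat\Theta^\top x$ and $\hat\Theta z$ lie in unit balls of dimension at most $r$. The estimated value varies by at most $2\epsilon_h$ on each new cell. Thus every pair that survives phase $h$ has true gap at most $6\epsilon_h$. Consequently, every pair played in phase $h$ has gap at most $12\epsilon_h$. This also holds for $h=1$.

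At all times $\log N\le2rh_*\log(10T)$, so $L\le Cr\log^2(dT/\delta)$. If phase $h$ uses $n_h\le T$ rounds, then
$$R'_T\le6+12\sum_h\epsilon_hn_h\le6+12\sum_h\sqrt{T\epsilon_h^2n_h}\le C\Big(r\log\frac{dT}\delta\Big)^C\sqrt{n_*T}.\qquad\square$$

**Remark 1.** We have $n_*/(Dd)=d^{-1/3}+\min(d_1,d_2)^{-1/2}$. At bounded rank, Theorem 4.7 therefore improves the bound of Jang et al. (2021) by at least $\min(d_1,d_2)^{1/6}$, up to logarithms. For square matrices, the improvement remains polynomial when $r\le d^c$.

**Remark 2.** Like their algorithm, Algorithm 1 is not computationally efficient. Unlike theirs, it needs fixed action spaces and an upper bound on the rank.

## 5. Discussion on the lower bound

Jang et al. (2021, Section 6) asked whether $d^{3/2}\sqrt T$ is the minimax rate. Results for balls leave open the possibility that other action spaces force this rate. Theorem 4.7 excludes that possibility at every fixed rank.

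We do not prove that the exponent $4/3$ is optimal. The lower bound in Jun et al. (2019) and Jang et al. (2021) is $\Omega(d\sqrt T)$. In our argument, a quantizer of entropy $m$ costs about $Dm/\epsilon^2$ queries, and its remainder costs about $Dd/(\sqrt m\,\epsilon^2)$. These balance at $m=d^{2/3}$. For square matrices, the test in Lemma 4.6 has the same cost, so a smaller exponent by this method would require improving both steps.

## 6. Conclusion

Low rank reduces the dimension dependence of bilinear bandit regret without assumptions on the geometry of the arms or the spectrum of the parameter. The reason is that every action space splits into a part with few elements and a part on which adaptive sampling amplifies weak signals. Natural next steps are to find the optimal dependence on $d$ and $r$ and to obtain an efficient algorithm.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

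Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

Bhaskar, B. N., Tang, G., and Recht, B. Atomic norm denoising with applications to line spectral estimation. *IEEE Trans. Signal Process.*, 2013.

Candès, E. J. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

Dunagan, J. and Vempala, S. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.

Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

Giles, M. B. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

Goldreich, O. *Introduction to Property Testing*. Cambridge University Press, 2017.

Goreinov, S. A., Tyrtyshnikov, E. E., and Zamarashkin, N. L. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 1997.

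Heinrich, S. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

Huang, B., Huang, K., Kakade, S. M., Lee, J. D., Lei, Q., Wang, R., and Yang, J. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Jang, K., Jun, K.-S., Yun, S.-Y., and Kang, W. Improved regret bounds of bilinear bandits using action space analysis. *ICML*, 2021.

Jang, K., Zhang, C., and Jun, K.-S. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*, 2024.

Jedra, Y., Réveillard, W., Stojanovic, S., and Proutiere, A. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*, 2024.

Jun, K.-S., Willett, R., Wright, S., and Nowak, R. Bilinear bandits with low-rank structure. *ICML*, 2019.

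Kang, Y., Hsieh, C.-J., and Lee, T. C. M. Efficient frameworks for generalized low-rank matrix bandit problems. *NeurIPS*, 2022.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

Lattimore, T. and Hao, B. Bandit phase retrieval. *NeurIPS*, 2021.

Lu, Y., Meisami, A., and Tewari, A. Low-rank generalized linear bandit problems. *AISTATS*, 2021.

Maiti, A., Xu, Y., and Jamieson, K. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

Valko, M., Munos, R., Kveton, B., and Kocák, T. Spectral bandits for smooth graph functions. *ICML*, 2014.

# Appendix

## A. Review of the linear tools

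**Optimal design.** Every compact set in $\mathbb R^p$ carries a distribution whose second-moment matrix $\Sigma_0$ has the span of the set as its range and satisfies $a^\top\Sigma_0^+a\le p$ on the set (Kiefer & Wolfowitz, 1960). Put $\Gamma=(p\Sigma_0)^{1/2}$ and $a^\circ=\Gamma^+a$. Then $\|a^\circ\|\le1$ on the set, and $\langle a,F\rangle=\langle a^\circ,\Gamma F\rangle$ on its span.

Take $n$ independent samples from this design, with responses $y_t\in[-2,2]$ of mean $\langle a_t,F\rangle$. Then
$$\hat\theta=\frac pn\sum_ty_ta_t^\circ\quad\text{has mean }\Gamma F\text{ and covariance at most }\frac{4p}nI.\tag{4}$$
By Bernstein's inequality, w.h.p. the error of $\langle a^\circ,\hat\theta\rangle$ on $m$ fixed points of the set is at most
$$C\sqrt{p(\ell+\log m)/n}+Cp(\ell+\log m)/n.\tag{5}$$

**Least squares.** Let $\Theta'$ minimize the squared error over $\mathcal N$ on $n$ independent queries from a distribution on $\mathcal K$. For each candidate, the excess loss of one sample is bounded by $4$, and its second moment is at most $16$ times its mean. Bernstein's inequality and a union bound give, w.h.p.,
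$$\mathbb E_a\langle a,\Theta-\Theta'\rangle^2\le C(\ell+\log|\mathcal N|)/n\lesssim d/n.\tag{6}$$

**A potential argument.** Fix a subspace $\mathcal T$ of a Euclidean space with $\dim\mathcal T\le\rho$, where $\rho\ge1$, and fix $\tau\in(0,1]$. Say that $\psi_1,\dots,\psi_s$ *explain* $\psi$ if
$$\psi=\sum_u\alpha_u\psi_u+e,\qquad\|\alpha\|\le3,\quad\|e\|\le3,\quad\|P_{\mathcal T}e\|\le\tau .$$

**Lemma A.1.** *A sequence in the unit ball in which no term is explained by its predecessors has length at most $C\rho\log(2/\tau)$.*

*Proof.* Let $V_0=P_{\mathcal T^\perp}+(\tau/3)^2P_{\mathcal T}$ and $V_s=V_0+\sum_{u\le s}\psi_u\psi_u^\top$. Suppose $\psi^\top V_s^{-1}\psi\le9$. Put $w=V_s^{-1}\psi$, $\alpha_u=\langle\psi_u,w\rangle$ and $e=V_0w$. Then $\psi=\sum_u\alpha_u\psi_u+e$ and $\|\alpha\|^2+e^\top V_0^{-1}e\le9$, so $\psi$ is explained.

Each unexplained term therefore multiplies the determinant by at least $10$. Fischer's inequality for the blocks $\mathcal T,\mathcal T^\perp$, followed by the arithmetic-geometric mean inequality, gives
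$$10^s\le\det V_s/\det V_0\le\big(1+9s/(\rho\tau^2)\big)^\rho e^s .$$
The bound on $s$ follows. $\square$

**Corollary A.2.** *Let $F$ have rank at most $2r$ and operator norm at most $2$. Let $x_t,z_t$, $t\le s$, lie in the unit balls and satisfy $|x_u^\top Fz_t|\le\beta$ for $u<t$. Then $|x_t^\top Fz_t|\le5\sqrt s\,\beta$ for all but $Cr\log(2+1/\beta)$ indices $t$.*

*Proof.* We may assume $\beta\le1$. Apply Lemma A.1 to the vectors $F^\top x_t/2$, with $\mathcal T$ the row space of $F$ and $\tau=\beta$. Every term explained by its predecessors satisfies $|x_t^\top Fz_t|\le3\sqrt s\,\beta+2\beta$. $\square$

**Deflation.** Let $\mathcal Z_0$ be finite, and let $v_1,v_2,\dots$ be fewer than $s$ vectors. Consider the image of $\mathcal Z_0$ under $z\mapsto(\langle v_u,z\rangle)_u$. Choose points $z^k\in\mathcal Z_0$ whose images form a basis of maximum volume for its span. The coordinates $\alpha_k(z)$ in this basis are linear combinations of the $\langle v_u,z\rangle$. By Cramer's rule, $|\alpha_k|\le1$ on $\mathcal Z_0$. Define
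$$z^\perp=\frac1s\Big(z-\sum_k\alpha_k(z)z^k\Big)\in\operatorname{absconv}\mathcal Z_0\qquad(z\in\mathcal Z_0).\tag{7}$$
This vector is orthogonal to every $v_u$. Hence
$$\max_{z\in\mathcal Z_0}|\langle v_u,z\rangle-x_u^\top Fz|\le\beta\quad\Longrightarrow\quad\max_{z\in\mathcal Z_0}|x_u^\top Fz^\perp|\le\beta.\tag{8}$$

## B. Proof of Lemma 4.2

We use two classical results, both proved in Pisier (1989).

- *Pisier's estimate.* If $u(g)$ takes values in the unit ball of a $p$-dimensional normed space and $W=\mathbb E[u(g)g^\top]$, then the expected norm of $Wg$ is at most $C\log(2p)$.
- *Sudakov's inequality.* A set $A$ with $\mathbb E\sup_{a\in A}\langle a,g\rangle\le w$ can be partitioned into at most $\exp(Cw^2/\xi^2)$ parts of Euclidean diameter at most $\xi$.

**The quantizer.** Put $m=d^{2/3}$ and $K=K_j$. The case $K=\{0\}$ is trivial. By John's theorem, choose coordinates on $\operatorname{span}K$ in which $K$ contains the unit ball and lies in the ball of radius $\sqrt d$. The expectation in (2) does not depend on the coordinates.

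For a partition $\mathcal P$ of $\mathcal X_j$, let $q(x)$ be the conditional mean of $x$ on its part. On a part of probability zero, use any point of that part. Put
$$R=\mathbb E(x-q(x))(x-q(x))^\top,\qquad\tilde R=R+I/d .$$
Choose $\mathcal P$ to minimize
$$\log|\mathcal P|+\frac md\log\det\tilde R .$$
Every partition has $I/d\preceq\tilde R\preceq(d+1)I$. Comparison with the trivial partition gives $\log|\mathcal P|\le2m\log(d+1)$.

We bound $G=\mathbb E\|R^{1/2}g\|_K$. Choose $u(g)$ in the polar of $K$ with $\langle u(g),R^{1/2}g\rangle=\|R^{1/2}g\|_K$, and let $W=\mathbb E[u(g)g^\top]$. The polar lies in the unit ball, so Bessel's inequality gives $\operatorname{tr}W^\top W\le1$. Pisier's estimate, applied to the dual norm, gives
$$\mathbb E\sup_{x\in K}\langle W^\top x,g\rangle\le C\log(2d).$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $W^\top\tilde R^{1/2}$. Since $R\preceq\tilde R$, we have $G=\operatorname{tr}(W^\top R^{1/2})\le\sum_ts_t$. Some index $t$ therefore satisfies $G\le ts_t\log(ed)$. If $ts_t\le2$, then $G$ already satisfies the bound in (2).

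Otherwise $ts_t^2\ge4/d$. By Sudakov's inequality, we can refine $\mathcal P$ so that the image of each part under $W^\top$ has squared diameter at most $ts_t^2/4$. This increases $\log|\mathcal P|$ by at most $C\log^2(2d)/(ts_t^2)$. The new regularized covariance satisfies $\tilde R'\preceq\tilde R$ and
$$\operatorname{tr}(W^\top\tilde R'W)\le ts_t^2/4+1/d\le ts_t^2/2 .$$

Let $M=\tilde R^{-1/2}\tilde R'\tilde R^{-1/2}\preceq I$, and let $P$ project onto the top $t$ eigenvectors of $\tilde R^{1/2}WW^\top\tilde R^{1/2}$. The last display gives $\operatorname{tr}(PM)\le t/2$. Hence
$$\log\det M\le\operatorname{tr}(M-I)\le\operatorname{tr}\big(P(M-I)\big)\le-t/2 .$$
Minimality of $\mathcal P$ now forces $mt/(2d)\le C\log^2(2d)/(ts_t^2)$. Thus $ts_t\le C\sqrt{d/m}\log(2d)$, and $G\le Cd^{1/6}\log^2(2d)$.

**The distribution.** Let $x'=(x-q(x))/3\in\frac23K$, and let $R_1=R/9$ be its second-moment matrix. If $R_1=0$, use the point mass at zero. Otherwise put
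$$w=\tfrac12\big(1+x'^\top R_1^+x'/\operatorname{rank}R_1\big).$$
Then $w\ge1/2$ and $\mathbb Ew=1$. Reweight the law of $(x',z)$ by $w$, and replace $x'$ by $x'/\sqrt w\in K$. This preserves the second moments of both $x'$ and $x'z^\top$, and it gives the first condition in (2). Carathéodory's theorem reduces the support to at most $2d^4+1$ points while preserving these moments.

This proves the claim for $b_1$. Construct $q'$ in the same way on the right side, and apply the last paragraph to the pair $(q(x),(z-q'(z))/3)$ with the sides exchanged. $\square$

## C. Proof of Lemma 4.3

By symmetry, assume that (2) holds on the left. Write $K=K_j$, $K'=K'_j$ and $\bar x=(R^+)^{1/2}x$. Define
$$\bar K=\{w\in\operatorname{range}R:R^{1/2}w\in K\}.$$
This set contains $\bar x$ for every $x$ in the support. It also contains the unit ball of $\operatorname{range}R$, because $R^{1/2}w=\mathbb E[x\langle\bar x,w\rangle]$ and $\mathbb E|\langle\bar x,w\rangle|\le\|w\|$.

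### C.1. Measuring one column

The next lemma either estimates a column well or finds an arm on which that column is large.

**Lemma C.1.** *Let $z\in K'$ and $u=R^{1/2}Fz$. From $n$ queries one can compute $\hat u\in\operatorname{range}R$ and $x^*\in K$ such that, w.h.p.,*
$$\|u-\hat u\|^2\lesssim\frac{d^{1/6}\sqrt{n+d}}n\,|x^{*\top}Fz|+\frac1n .$$

*Proof.* Query $(x_t,z)$ with the $x_t$ drawn independently from the left marginal of $\mu$. Put $Y=\frac1n\sum_ty_t\bar x_t=u+\xi$ and $\hat R=\frac1n\sum_t\bar x_t\bar x_t^\top$.

Symmetrization with Gaussian multipliers, followed by comparison of covariances, gives
$$\mathbb E\|\xi\|_{\bar K}\le Cn^{-1/2}\,\mathbb E\|\hat R\|_{\rm op}^{1/2}\;\mathbb E\|R^{1/2}g\|_K .$$
Since $\|\bar x\|^2\le2d$ and $\mathbb E\hat R\preceq I$, the matrix Chernoff bound (Tropp, 2015) gives $\mathbb E\|\hat R\|_{\rm op}\le C(1+d\log(2d)/n)$. Changing one sample changes $\|\xi\|_{\bar K}$ by at most $4/n$. By McDiarmid's inequality, w.h.p. $\xi\in(\kappa/2)\bar K$ for a known number
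$$\kappa\lesssim d^{1/6}\sqrt{n+d}/n .$$

The variables $y_t\langle u,\bar x_t\rangle$ are bounded by $4$ and have second moment at most $4\|u\|^2$. Bernstein's inequality gives, w.h.p.,
$$|\langle u,\xi\rangle|\le C_1\ell\big(\|u\|/\sqrt n+1/n\big)$$
for an absolute constant $C_1$. Enlarge $\kappa$ if necessary so that $\kappa/2\ge C_1\ell/\sqrt n$.

Let $Y_0$ be the Euclidean projection of $Y$ onto $\kappa\bar K$. Set $\hat u=Y-Y_0$ and $x^*=R^{1/2}Y_0/\kappa$. If $\hat u\ne0$, the point $\xi+(\kappa/2)\hat u/\|\hat u\|$ belongs to $\kappa\bar K$. The projection inequality then gives $\langle\hat u,Y_0-\xi\rangle\ge\kappa\|\hat u\|/2$, which is also true when $\hat u=0$.

Since $u-\hat u=Y_0-\xi$,
$$\begin{aligned}\|u-\hat u\|^2&=\kappa\,x^{*\top}Fz-\langle u,\xi\rangle-\langle\hat u,Y_0-\xi\rangle\\&\le\kappa|x^{*\top}Fz|+C_1\ell\big(\|u-\hat u\|/\sqrt n+1/n\big).\end{aligned}$$
Solving this quadratic inequality proves the lemma. $\square$

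### C.2. The procedure

Let $\mathcal Z_0$ be the support of the right marginal of $\mu$. The procedure runs for at most $s=\lceil C\ell^2\rceil$ rounds and uses a sample size $n$ chosen below.

At the start of round $t$ it has vectors $\hat u_k,v_k$ for $k<t$. Let $U$ be the span of the $\hat u_k$. Define $z^\perp$ by (7), and put
$$h(x,z)=\big\langle(I-P_U)\bar x,\;R^{1/2}Fz^\perp\big\rangle .$$
On the support of $\mu$,
$$x^\top Fz-s\,h(x,z)=s\langle P_U\bar x,R^{1/2}Fz^\perp\rangle+\sum_k\alpha_k(z)\,x^\top Fz^k .$$
The right side is a bilinear form whose matrix lies in the known subspace
$$S_t=\big((R^+)^{1/2}U\big)\otimes\mathbb R^{d_2}+\mathbb R^{d_1}\otimes\operatorname{span}\{v_k:k<t\}.$$
Hence $S_1=\{0\}$, $\dim S_t\le2sd$, and
$$\min_{F'\in S_t}\|F-F'\|_\mu^2\le s^2\,\mathbb E_\mu h^2.\tag{9}$$

The vector $x-R^{1/2}P_U\bar x$ lies in $\gamma(x)K$, where $\gamma(x)=1+\|P_U\bar x\|$. One query therefore gives an unbiased estimate of $h(x,z)$ bounded by $2\gamma(x)$. We have $\mathbb E_\mu\gamma^2\le2+2s$ and $|h|\le2\gamma\le5\sqrt d$.

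Each round has three steps.

1. For each power of two $J$ with $1\le J\le25d/\omega^2$, draw $J\ell$ pairs from $\mu$. Estimate $h$ at each pair within $\omega\sqrt J/4$, w.h.p. Use the estimate zero if $2\gamma(x)\le\omega\sqrt J/4$. Otherwise use $O(\ell\gamma(x)^2/(J\omega^2))$ queries.
2. Call a draw a *pivot* if its estimate has modulus at least $3\omega\sqrt J/4$. If there is no pivot, stop and return $S_t$.
3. Otherwise choose a pivot $(x,z)$ and set $z_t=z^\perp$. Apply Lemma C.1 to $z_t$ with $n$ queries, obtaining $\hat u_t$ and $x_t\in K$. Then find $v_t$ such that, w.h.p.,
$$\max_{z\in\mathcal Z_0}|\langle v_t,z\rangle-x_t^\top Fz|\le\beta:=C\ell\sqrt{d/(n+d)} .$$
For $n\ge d$, this takes $n$ queries by (5). For $n<d$, take $v_t=0$.

If the procedure has not stopped after $s$ rounds, it returns $\{0\}$. Its expected cost is $\lesssim\omega^{-2}+n$.

### C.3. Analysis

**Accuracy on stopping.** If $\mathbb P_\mu(h^2\ge J\omega^2)\ge1/J$ at some level, then w.h.p. the round has a pivot. Thus, w.h.p., all these probabilities are below $1/J$ when the procedure stops. Summing over the dyadic levels gives $\mathbb E_\mu h^2\lesssim\omega^2$, and (9) applies.

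**Pivots give new directions.** Put $u_t=R^{1/2}Fz_t$. The subspace $E=\operatorname{range}((I-P_U)R^{1/2}F)$ is fixed before the round and has dimension at most $2r$. So $\mathbb E_\mu\|P_E\bar x\|^2\le2r$.

Apply Markov's inequality to the sum of $\|P_E\bar x\|^2/J$ over all draws of the round. For a known $\Lambda$ with $1\le\Lambda\lesssim1$, with conditional probability at least $1/2$, every draw at every level $J$ satisfies $\|P_E\bar x\|^2\le\Lambda J$. Call such a round *regular*.

A pivot satisfies
$$\omega\sqrt J/2\le|h(x,z)|\le\|P_E\bar x\|\operatorname{dist}(u_t,U).$$
In a regular round with a pivot, it follows that
$$\operatorname{dist}(u_t,U)\ge\omega':=\omega/(2\sqrt\Lambda).\tag{10}$$

**Termination.** By (8), $|x_k^\top Fz_t|\le\beta$ for $k<t$. Corollary A.2 gives $|x_t^\top Fz_t|\le5\sqrt s\,\beta$ outside a set of at most $Cr\log(2+1/\beta)$ exceptional rounds. In the other rounds, Lemma C.1 yields
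$$\|u_t-\hat u_t\|^2\lesssim\frac{d^{1/6}\sqrt{n+d}}n\sqrt{\frac d{n+d}}+\frac1n\lesssim\frac{d^{2/3}}n .$$
Choose $n\lesssim d^{2/3}/\omega^2$ large enough that $\|u_t-\hat u_t\|\le\omega'/(12\sqrt s)$ in these rounds.

Consider the vectors $u_t/2$ from regular, nonexceptional rounds with a pivot. They lie in the unit ball of $\mathcal T=\operatorname{range}(R^{1/2}F)$, which has dimension at most $2r$. Suppose one of them were explained by the earlier ones, with $\tau=\omega'/8$. Replacing each earlier $u_k$ by $\hat u_k\in U$ would give
$$\operatorname{dist}(u_t,U)\le3\sqrt s\cdot\frac{\omega'}{12\sqrt s}+2\tau=\frac{\omega'}2,$$
which contradicts (10).

By Lemma A.1, the number of regular rounds with a pivot, including exceptional ones, is therefore $O(r(L+\log s))$. Each round is regular with conditional probability at least $1/2$. Azuma's inequality shows that the procedure stops within $s$ rounds w.h.p.

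The squared distance in the lemma is always at most $4$, and all failure events together have probability at most $\omega_0^2$. This proves the bound on its expectation.

Finally, $S\ne\{0\}$ requires a pivot in round one, where $h=x^\top Fz/s$. By Markov's inequality, this has probability at most
$$\omega_0^2+\sum_JJ\ell\,\frac{4\|F\|_\mu^2}{J\omega^2}\lesssim\omega_0^2+\frac{\|F\|_\mu^2}{\omega^2}.\qquad\square$$

## D. Proof of Lemma 4.4

Let $\tau=\omega_0^2/d$, $\chi=\log(1+1/\tau)\ge1$ and $\lambda_k=2^k$. We split each space $\operatorname{range}A_i$ into orthogonal layers, for $k=1,\dots,k_*=\lceil\log_2(20D\chi)\rceil$.

At stage $k$, initialize $E_i$ as the orthogonal complement of the earlier layers in $\operatorname{range}A_i$. Maintain
$$V=\tau I+\sum_i\pi_iA_iP_{E_i}A_i .$$
While some unit vector $w\in E_i$ satisfies $w^\top A_iV^{-1}A_iw>\lambda_k$, replace $E_i$ by $E_i\cap w^\perp$. When no such vector remains, let $P_{ik}=P_{E_i}$ and $V_k=V$. Then
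$$P_{ik}A_iV_k^{-1}A_iP_{ik}\preceq\lambda_kP_{ik}.\tag{11}$$

Each removal from $E_i$ multiplies $\det V$ by at most $e^{-\pi_i\lambda_k}$. Throughout the stage, $\tau I\preceq V\preceq(1+\tau)I$. Hence the $\pi$-average dimension left over after stage $k$ is at most $D\chi/\lambda_k$. In particular,
$$\sum_i\pi_i\operatorname{rank}P_{ik}\le2D\chi/\lambda_k.\tag{12}$$
For $k=1$, this bound follows directly from $\chi\ge1$.

Define
$$B_j=\sum_k\lambda_k^{-1/2}P_{jk}A_j,\qquad H_{ji}=\sum_k\lambda_k^{-1/2}P_{jk}A_jV_k^{-1}A_iP_{ik}.$$

(a) Orthogonality of the layers and (11) give
$$\sum_i\pi_iH_{ji}H_{ji}^\top=\sum_k\lambda_k^{-1}P_{jk}A_jV_k^{-1}(V_k-\tau I)V_k^{-1}A_jP_{jk}\preceq I .$$
The second inequality follows because $H_{ji}^\top=H_{ij}$.

(b) We have $\|B_jF\|\le\|A_jF\|\le2$. Also,
$$B_jF-\sum_i\pi_iH_{ji}A_iF=\tau\sum_k\lambda_k^{-1/2}P_{jk}A_jV_k^{-1}F .$$
By (11), each term on the right, including the factor $\tau$, has norm at most $\sqrt\tau\|F\|\le2\omega_0$.

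(c) After the last stage, the average leftover dimension is at most $1/20$. So the layers fill $\operatorname{range}A_i$ with probability at least $19/20$. In that case $b=B_i^\top v$ almost surely, where
$$v=\sum_k\lambda_k^{1/2}P_{ik}A_i^+b .$$
By (12), $\mathbb E\|v\|^2\le2k_*D\chi$. Markov's inequality gives $\|v\|^2\le40k_*D\chi$ with probability at least $19/20$. $\square$

## E. Proof of Lemma 4.5

Put $\nu=d^{1/3}$. Obtain $\Theta'$ by least squares from $\lceil n_*/\epsilon^2\rceil$ queries drawn from $\sum_i\pi_i\mu_i$. By (6), $F=\Theta-\Theta'$ satisfies
$$\mathbb E\sum_i\pi_i\|A_iF\|^2\lesssim d\epsilon^2/n_*=\omega_0^2\rho_*/d.\tag{13}$$
Section E.1 is conditional on $\Theta'$.

### E.1. A multilevel run

Let $M$ range over $1,2,4,\dots,M_*$, where $M_*$ is the least power of two that is at least $\omega_0^{-2}$. At level $M$, draw $M$ independent indices $i\sim\pi$.

For each draw, apply Lemma 4.3 to $\mu_i$ with accuracies $\omega_0\sqrt M$ and $\omega_0\sqrt{2M}$, obtaining $S$ and $S'$. At level $M_*$, take $S'=\{0\}$ instead. Put $\Delta=P_{A_iS}-P_{A_iS'}$. Then
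$$\Delta^2\preceq I,\qquad\operatorname{rank}\Delta\lesssim d,\qquad\mathbb E\big[\|\Delta A_iF\|^2\mid i\big]\lesssim M\omega_0^2.\tag{14}$$
At the top level, the last bound follows from $\|A_iF\|\le2$.

Define the unobserved vectors
$$\bar Y_j=\sum_M\frac1M\sum_{\text{draws at level }M}H_{ji}\Delta A_iF .$$
Given $i$, the subspace $S'$ at level $M$ has the same law as $S$ at level $2M$. The expectation therefore telescopes:
$$\mathbb E\bar Y_j=\sum_i\pi_iH_{ji}(A_iF-e_i).$$
Here $e_i$ is the expected projection residual at accuracy $\omega_0$, so $\|e_i\|\lesssim\omega_0$. Lemma 4.4(a,b) and the Cauchy–Schwarz inequality give $\|\mathbb E\bar Y_j-B_jF\|\lesssim\omega_0$.

The draws are independent. For a unit vector $w$, (14) shows that level $M$ contributes
$$\lesssim\frac1M\sum_i\pi_i\|H_{ji}^\top w\|^2M\omega_0^2\le\omega_0^2$$
to the variance of $\langle w,\bar Y_j\rangle$. By the second inequality in Lemma 4.4(a), it also contributes $\lesssim\omega_0^2$ to the $\pi$-average of the total variance of $\bar Y_j$. Hence
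$$\mathbb E\langle w,\bar Y_j-B_jF\rangle^2\lesssim\omega_0^2\ \text{ for all }j,\qquad\sum_j\pi_j\mathbb E\|\bar Y_j-B_jF\|^2\lesssim\omega_0^2.\tag{15}$$

We can observe noisy versions of $\bar Y_j$. For each draw, make $n=\lceil4\nu^2/(M\omega_0^2)\rceil$ new queries $a_t$ from $\mu_i$. The average of $y_tA_i^+a_t$ has mean $A_iF$ and covariance at most $4I/n$. Substitute this average for $A_iF$ in the definition of $\bar Y_j$.

Doing this twice gives $Y_j$ and $Y'_j$. Given the draws and subspaces, they are independent, have mean $\bar Y_j$, and have covariance at most the known matrix
$$\Xi_j=\frac{\omega_0^2}{\nu^2}\sum_M\frac1M\sum_{\text{draws at level }M}H_{ji}\Delta^2H_{ji}^\top .$$
Lemma 4.4(a) and (14) give
$$\|\mathbb E\,\Xi_j\|_{\rm op}\lesssim\omega_0^2/\nu^2\ \text{ for all }j,\qquad\sum_j\pi_j\operatorname{tr}\Xi_j\lesssim\omega_0^2d/\nu^2=\omega_0^2\nu.\tag{16}$$

One run serves all $j$. Its expected cost is $\lesssim d^{2/3}/\omega_0^2\le n_*/\epsilon^2$.

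### E.2. The subspaces

Make one pilot run. Let $\mathcal T_j$ be the sum of the subspaces $H_{ji}A_i(S+S')$ over its draws. By Lemma 4.3 and (13), each level has $\lesssim1+\rho_*/d$ nonzero subspaces in expectation. Thus $\mathbb E\dim\mathcal T_j\lesssim\rho_*$, by (1).

The pilot vector $\bar Y_j$ lies in $\mathcal T_j$. So (15) gives
$$\sum_j\pi_j\mathbb E\operatorname{dist}(B_jF,\mathcal T_j)^2\lesssim\omega_0^2.\tag{17}$$

### E.3. The test

Take a fresh run and fix $j$. With $\Pi=I-P_{\mathcal T_j}$, put
$$e=\frac{\Pi B_jF}{\omega_0},\quad\bar V=\frac{\Pi\bar Y_j}{\omega_0},\quad V=\frac{\Pi Y_j}{\omega_0},\quad V'=\frac{\Pi Y'_j}{\omega_0},\quad\Xi=\frac{\Pi\Xi_j\Pi}{\omega_0^2}.$$
Let $Q$ be the spectral projection of $\Xi$ for eigenvalues at most $1/\nu$, and let $Z=\langle QV,QV'\rangle$. Given the draws and subspaces,
$$\mathbb EZ=\|Q\bar V\|^2,\qquad\operatorname{Var}Z\le\big(2\|Q\bar V\|^2+\operatorname{tr}\Xi\big)/\nu.\tag{18}$$

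For a threshold $\Lambda$, say that $j$ *passes* this run if
$$\operatorname{tr}\Xi\le\Lambda\nu,\qquad\|V\|^2\le\Lambda\nu,\qquad Z\le\Lambda .$$
Make $\ell$ independent runs. Accept $j$ if $\dim\mathcal T_j\le\Lambda\rho_*$ and $j$ passes more than half of them.

**Few indices are rejected.** Let $j\sim\pi$. By (15) and (17), $\mathbb E\|\bar V\|^2\lesssim1$. Together with (16), (18) and Section E.2, this shows that each of
$$\operatorname{tr}\Xi/\nu,\qquad\|V\|^2/\nu,\qquad|Z|,\qquad\dim\mathcal T_j/\rho_*$$
has expectation $\lesssim1$. The probability of failing at least half of the runs is at most twice the probability of failing one run. By Markov's inequality, some $\Lambda\lesssim1$ makes the rejection probability at most $1/(8\ell)$.

**Accepted indices are correct.** Condition on $\Theta'$ and the pilot run. Fix any $j$ with $e\ne0$, and put $w=e/\|e\|$. Since $I-Q\preceq\nu\Xi$, (16) gives $\mathbb E\|(I-Q)w\|^2\lesssim1/\nu$.

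By this bound, (15), (18) and Markov's inequality, the following hold together with probability at least $9/10$:
$$\big|\langle w,\bar V\rangle-\|e\|\big|\lesssim1,\qquad\|(I-Q)w\|^2\lesssim1/\nu,$$
$$\|V-\bar V\|^2\le40\operatorname{tr}\Xi,\qquad\big(Z-\|Q\bar V\|^2\big)^2\le40\big(2\|Q\bar V\|^2+\operatorname{tr}\Xi\big)/\nu .$$
If $j$ also passes, the last two inequalities give $\|\bar V\|^2\lesssim\nu$ and $\|Q\bar V\|\lesssim1$. Then
$$\|e\|\lesssim1+\|Q\bar V\|+\|(I-Q)w\|\,\|\bar V\|\lesssim1 .$$

So if $\|e\|$ exceeds a suitable bound $CL^C$, each run is passed with probability at most $1/10$. Such an index is rejected w.h.p. A union bound over $j$ finishes the proof. $\square$

## F. Proof of Lemma 4.6

Use the notation $\Gamma$ and $b^\circ$ of Appendix A for the set $\mathcal K$, with $p=D$.

**Reduction to short lists.** Apply Lemma A.1 greedily to the vectors $(c_j(b),b^\circ)/\sqrt2$, $b\in\mathcal G_j$, with subspace $\mathcal T_j\oplus\{0\}$ and $\tau=\epsilon/d$. This gives a list $b_{j1},\dots,b_{j\rho}$ whose vectors explain all the others. Pad the lists with zeros so that they have a common length $\rho\lesssim\rho_*$.

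For $b\in\mathcal G_j$, let $b'=\sum_k\alpha_kb_{jk}$ be the explaining combination. Then $\|\alpha\|\le3$ and $\|b'^\circ\|\le1+3\sqrt2$. Moreover,
$$|\langle b-b',\Theta-\Theta'\rangle|\le\sqrt2\big(3\operatorname{dist}(\phi_j,\mathcal T_j)+\tau\|\phi_j\|\big)\lesssim\epsilon .$$
Since $\langle b-b',\Theta'\rangle$ is known, it remains to estimate $\langle b',\Theta\rangle$.

**Halving the number of lists.** Let $M_j=\sum_kb_{jk}^\circ b_{jk}^{\circ\top}$. Obtain $M'_j$ from $M_j$ by replacing each eigenvalue above one by one. Repeat the following step until no list remains.

Run least squares on the uniform distribution over the entries of the remaining lists. By (6), $\lesssim d\rho/\epsilon^2$ queries give $\Theta''$ such that $\theta=\Gamma(\Theta-\Theta'')$ satisfies, w.h.p.,
$$\operatorname{average}_j\ \theta^\top M_j\theta\le\epsilon^2 .$$
Put $\chi_j=\theta^\top M_j'\theta$. At least half of the remaining lists have $\chi_j\le2\epsilon^2$.

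By (4), $O(D\sqrt\rho/\epsilon^2)$ queries give two independent unbiased estimates $\hat\theta,\hat\theta'$ of $\theta$ with covariance at most $vI$, where $v=c\epsilon^2/\sqrt\rho$. The statistic $\hat\theta^\top M'_j\hat\theta'$ has mean $\chi_j$ and variance at most $2v\chi_j+v^2\rho$. For small $c$, the median of $O(\ell)$ independent copies is within $(\chi_j+\epsilon^2)/10$ of $\chi_j$ for all $j$, w.h.p.

Retire every list whose median is at most $3\epsilon^2$, and record $\Theta''$ for it. At least half of the lists retire, and each retired list has $\chi_j\le4\epsilon^2$.

**Accuracy and cost.** For a retired list, let $P$ project onto the eigenvectors of $M_j$ with eigenvalue above one. Then $\|P\theta\|\le2\epsilon$ and $\|M_j^{1/2}(I-P)\theta\|\le2\epsilon$. Therefore
$$|\langle b',\Theta-\Theta''\rangle|\le|\langle b'^\circ,P\theta\rangle|+|\langle b'^\circ,(I-P)\theta\rangle|\le2\epsilon\big(\|b'^\circ\|+\|\alpha\|\big)\le C\epsilon .$$
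There are $\lesssim1$ halving steps. By (1), the total cost is $\lesssim(d\rho_*+D\sqrt{\rho_*})/\epsilon^2\lesssim n_*/\epsilon^2$. $\square$

## G. Proof of Theorem 4.1

### G.1. Finding a large entry in every cell

**Proposition G.1.** *With $\lesssim n_*/\epsilon^2$ queries in expectation, one can find a pair $(x_j,z_j)$ in each cell $j$ and a number $m_j$ such that, w.h.p., for all $j$,*
$$\big|m_j-|x_j^\top\Theta z_j|\big|\lesssim\epsilon,\qquad\Big|m_j-\max_{\mathcal X_j\times\mathcal Z_j}|x^\top\Theta z|\Big|\lesssim\epsilon .$$

*Proof.* Let $\mathcal J$ be the set of unfinished cells. A *plan* consists of:

- quantizers $q_j,q'_j$ for $j\in\mathcal J$, with the size bound of Lemma 4.2;
- steerable distributions indexed by $(j,1)$ and $(j,2)$;
- a probability vector $\pi$ giving each index mass at least $1/(4|\mathcal J|)$;
- the corresponding matrices of Lemma 4.4.

A plan *covers* a triple $(j,x,z)$ if, for $k=1,2$, the remainder $b_k$ in (3) equals $B_{(j,k)}^\top v_k$ for some $v_k$ with $\|v_k\|\le\Lambda_0\sqrt D$.

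Take any distribution on triples. Mix it equally with a distribution whose cell index is uniform on $\mathcal J$. Apply Lemma 4.2 conditionally on each cell, and split the mass of that cell equally between its two indices. By Lemma 4.4(c), the resulting plan leaves mass at most $1/5$ of the mixture uncovered. It therefore covers mass at least $3/5$ of the original distribution.

There are finitely many triples, and hence finitely many possible covered sets. By von Neumann's minimax theorem, there is a random plan that covers each triple with probability at least $3/5$. Its law does not depend on $\Theta$.

Draw $\ell$ independent plans. W.h.p., a fixed maximizer of $|x^\top\Theta z|$ in each cell is covered by at least one of them. For each plan, do the following.

1. Estimate all values $q_j(x)^\top\Theta q'_j(z)$ within $\epsilon$. By (5), this costs $\lesssim Dd^{2/3}/\epsilon^2$ queries.
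2. Apply Lemma 4.5.
3. Apply Lemma 4.6 to the accepted indices $i$. Take $\mathcal G_i$ to be the set of corresponding remainders of covered triples. For $b=B_i^\top v$, use
$$c_i(b)=\frac v{\Lambda_0\sqrt D},\qquad\phi_i=\Lambda_0\sqrt D\,B_i(\Theta-\Theta').$$
Lemmas 4.4(b) and 4.5 verify the hypotheses, w.h.p.

Declare a cell finished if both of its indices were accepted under all $\ell$ plans. By (3), every covered pair in a finished cell then has an estimate with error $\lesssim\epsilon$. Return a covered pair whose estimate has the largest modulus, and let $m_j$ be that modulus. Both claims follow because a maximizer is covered.

Under one plan, the expected fraction of cells with a rejected index is at most $4/(8\ell)$. Thus the expected fraction of unfinished cells is at most $1/2$. Repeat the construction on the unfinished cells. After $\ell$ repetitions, none remains w.h.p. $\square$

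### G.2. From large entries to uniform estimates

Lemma 4.6 can estimate a whole row in every cell at once. For a row $x$, take
$$\mathcal G=\{xz^\top:z\in\mathcal Z_j\},\quad c(xz^\top)=z,\quad\phi=\Theta^\top x,\quad\mathcal T=\mathbb R^{d_2},\quad\Theta'=0 .$$
The dimension condition holds by (1). A best uniform linear fit to the estimates at most doubles the error. We thus obtain a vector $v$ with
$$\max_{z\in\mathcal Z_j}|\langle v,z\rangle-x^\top\Theta z|\le\beta,\qquad\text{where }\epsilon\le\beta\lesssim\epsilon .$$
Columns are estimated in the same way.

Run $s=\lceil CL^2\rceil$ rounds, treating all cells together. In round $t$, deflate each $\mathcal Z_j$ by its earlier row estimates, as in (7). The products $\mathcal X_j\times\{z^\perp:z\in\mathcal Z_j\}$ form a new instance of the query model, because their pairs belong to $\mathcal K$. Apply Proposition G.1 to this instance. In each cell, call the output $(x_t,z_t,m_t)$, and estimate the row $x_t$ on $\mathcal Z_j$.

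By (8), $|x_u^\top\Theta z_t|\le\beta$ for $u<t$. Corollary A.2 shows that every cell has a round with $|x_t^\top\Theta z_t|\lesssim\epsilon$. In each cell, choose the round with the smallest $m_t$. Its deflation satisfies
$$\max_{x\in\mathcal X_j,z\in\mathcal Z_j}|x^\top\Theta z^\perp|\lesssim\epsilon .$$

Estimate on $\mathcal X_j$ the fewer than $s$ columns $z^k$ used by this deflation. We have
$$x^\top\Theta z=s\,x^\top\Theta z^\perp+\sum_k\alpha_k(z)\,x^\top\Theta z^k,\qquad|\alpha_k(z)|\le1 .$$
The column estimates therefore determine every value in every cell with error $\lesssim\epsilon$. Return a member of $\mathcal N$ that is uniformly closest to these estimates. This at most doubles the error.

We have obtained error $\lesssim\epsilon$, failure probability at most $(\delta\epsilon/d)^2$, and expected cost $\lesssim n_*/\epsilon^2$. Replacing $\epsilon$ by $\epsilon/(CL^C)$ changes $L$ by at most a constant factor and makes the error at most $\epsilon$.

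To bound the cost deterministically, abort and restart whenever it exceeds twice the bound on its expectation. Allow $\lceil\log_2(2/\delta)\rceil$ attempts, and return an arbitrary member of $\mathcal N$ if all of them abort. All attempts abort with probability at most $\delta/2$. The probability that some attempt returns an incorrect answer is also at most $\delta/2$. This proves Theorem 4.1. $\square$
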